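\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\nat}{\mathbf{N}}
\newcommand{\conat}{\overline{\mathbf{N}}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\fs}[1]{\mathsf{#1}}
\newcommand{\tl}{\mathsf{tail}}
\newcommand{\ovf}{\mathsf{overflow}}
\newcommand{\sg}{\mathrm{sg}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\st}{\mathrm{st}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Stream Productivity is Undecidable\\
for One Data Element and Unary Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zantema and Raffelsieper showed that productivity of a stream specification
without data rules and branching symbols is an outermost termination problem.
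We consider the simplest such specifications: there is one data element, there
is no head function, and every defined symbol is a stream constant or a unary
stream function. We show that productivity is $\Pi^0_1$-complete for this class,
already with three nesting rules. In particular, data-oblivious productivity is
undecidable. We also determine which functions on the natural numbers describe
the output length of a stream function in terms of its input length, in a
productive specification of this class. They are exactly the monotone unbounded
functions that are primitive recursive and have a primitive recursive
generalized inverse.
\end{abstract}

\section{Introduction}

A stream specification is \emph{productive} if rewriting makes arbitrarily many
elements of its streams available \cite{S89}. Whether this happens may depend on
the values of the elements, and on the way several streams are combined. In this
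paper we remove both sources of difficulty. The only data element is $0$, and
every stream function has a single argument, as in
\[
\begin{array}{rcl@{\qquad}rcl}
\fs{dup}(x:\sigma) &\to& 0:0:\fs{dup}(\sigma) & \tl(x:\sigma) &\to& \sigma\\
\fs{e}(x:\sigma) &\to& 0:\fs{dup}(\fs{e}(\sigma)) &
\fs{c} &\to& 0:0:\tl(\fs{e}(\fs{c})).
\end{array}
\]
We call such specifications \emph{plain}. All that matters about a symbol is then
its \emph{production function}, which gives the number of output elements
obtained from $n$ input elements. For $\fs{dup}$ this is $2n$, and for $\fs{e}$
it is $2^n-1$. The exponential growth is due to the rule for $\fs{e}$ being
\emph{nesting}: it applies one defined symbol to the result of another.

Zantema and Raffelsieper \cite{ZR10a} proved that a stream specification $R$ is
productive for all ground terms exactly if $R\cup\{x:\sigma\to\ovf\}$ is balanced
outermost terminating. For specifications without data rules and with at most one
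stream argument per symbol they showed that balancedness can be dropped, so that
termination tools apply. Plain specifications are the simplest ones of this kind.
They are also the simplest instances of the data-oblivious analysis of Endrullis,
Grabmayer and Hendriks \cite{EGH08}, which decides their productivity if no
function rule is nesting, and gives a sufficient condition for a restricted form
of nesting. So one may hope that one of the two approaches can be improved to
handle at least all plain specifications.

Our first result is that this is impossible. Productivity of plain specifications
is $\Pi^0_1$-complete, and three nesting rules suffice for hardness. Our second
result describes exactly which finite-valued production functions occur in
productive plain specifications. For instance, there is one in which a symbol
delivers its $m$-th output precisely when the number of inputs reaches the $m$-th
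prime. From this description we obtain two fixed stream functions $\fs{f}$ and
$\fs{g}$, each producing $n$ or $n+1$ outputs from $n$ inputs, for which
productivity of
\[ \fs{c} \;\to\; \fs{f}(\tl^k(\fs{g}(\underbrace{0:\cdots:0}_{k}:\fs{c}))) \]
is an undecidable property of the number $k$.

The obstacle to simulating a machine by a plain specification is that there is
no case distinction. Every symbol has one rule, only one number is passed around,
and all functions applied to it are monotone. Minsky \cite{M67} and Conway
\cite{C72} store counters as exponents of primes in one number $y$, and perform a
step by multiplying $y$ by a fraction that depends on a residue of $y$. Such a
map is not monotone unless all its fractions are equal. Our remedy is to replace
$y$ by $1+a+\cdots+a^{y-1}$ before multiplying. For suitable $a$ this leaves the
relevant exponents unchanged, while it moves consecutive numbers so far apart
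that the multiplication no longer disturbs their order.

For general stream specifications productivity is $\Pi^0_2$-complete
\cite{Si09,EGH09}. Two earlier results are closest to ours. In \cite{EGH09},
$\Pi^0_2$-hardness is obtained with one data element, using zip functions of
several arguments and the function $\fs{head}$. Sattler and Balestrieri
\cite{SB12} proved that unary equations with $\fs{head}$ and $\tl$ define all
computable polymorphic stream functions. In both cases the computation takes
place while a single element is evaluated: by means of $\fs{head}$, that element
refers to an element at another position, which refers to a third one, and so on.
Data functions with stream arguments are excluded from the formats of
\cite{ZR10a,EGH08}, and our upper bound shows that $\Pi^0_2$-hardness does not
carry over to plain specifications.

Some of our tools have precedents elsewhere. Unary functions were generated by
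iteration by R.~M.~Robinson \cite{R47} and by inversion by J.~Robinson
\cite{R50}. They both use addition of functions and a non-monotone initial
function, neither of which is given here. Schmitz and Zetzsche \cite{SZ19} prove
undecidability for a nondeterministic monotone pushdown model by comparing a
forward and a backward computation, and our reduction ends with a comparison in
the same spirit. Our upper bounds use the idea of cutting off a recursive call
whose argument has not decreased, known from well-structured pushdown systems
\cite{LPS14}.

\section{The Main Results}

As in \cite{ZR10a}, there are sorts $s$ (stream) and $d$ (data), a constructor
`$:$' of type $d\times s\to s$, data symbols $\Sigma_d$ with rules $R_d$, and
stream symbols $\Sigma_s$ with rules $R_s$.

\begin{definition}
A stream specification is \emph{plain} if $\Sigma_d=\{0\}$, $R_d=\emptyset$, and
$\Sigma_s$ is a finite set of symbols of type $s$ or $s\to s$ containing at least
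one constant. Every $f\in\Sigma_s$ has exactly one rule, which has one of the
shapes
\[ f\to r_f, \qquad f(\sigma)\to r_f, \qquad f(x:\sigma)\to r_f. \]
We put $\varepsilon_f=1$ for the third shape and $\varepsilon_f=0$ otherwise. A
\emph{nesting rule} is a rule for a unary symbol whose right-hand side has more
than one occurrence of symbols from $\Sigma_s$.
\end{definition}

For such a signature, the condition on the rules is just what
\cite[Definition~1]{ZR10a} requires. As $0$ is the only ground data term, we may
assume that $x$ does not occur in $r_f$. By a \emph{term} we mean a term of sort
$s$ with no variable other than $\sigma$. We write $t(u)$ for the result of
substituting $u$ for $\sigma$ in $t$, and $0^n:t$ for $t$ preceded by $n$ zeros.
The specification is \emph{productive} if for every ground term $t$ and every
$m\in\nat$ there is a reduction $t\to^*0^m:t'$.

Let $\conat=\nat\cup\{\infty\}$. A monotone $F:\conat\to\conat$ is
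\emph{continuous} if $F(\infty)=\sup_{n\in\nat}F(n)$. Composition is written as
juxtaposition, and we put $S(n)=n+1$ and $P(n)=\max(n-1,0)$. An assignment of
functions $[f]:\conat\to\conat$ to all $f\in\Sigma_s$ extends to terms by
$[\sigma]=\mathrm{id}$, $[0:t]=S[t]$ and $[f(t)]=[f][t]$. The rules give rise to
the equations
\begin{equation}\label{eq:prod}
[f](n)=\begin{cases}0&\text{if } n<\varepsilon_f,\\
{[r_f]}(n-\varepsilon_f)&\text{otherwise.}\end{cases}
\end{equation}
Let $[f]_0$ be the zero function, and let $[f]_{j+1}$ be the right-hand side of
\eqref{eq:prod} evaluated with the functions $[g]_j$. These approximations are
continuous, finite on $\nat$, and non-decreasing in $j$. So their suprema are
continuous and solve \eqref{eq:prod}. From now on $[f]=\sup_j[f]_j$, and we call
this the \emph{production function} of $f$. For ground $t$ the function $[t]$ is
constant, and we identify it with its value. The following standard fact shows
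that $[f](n)$ is the number of elements produced by $f(0^n:\sigma)$.

\begin{proposition}\label{prop:adequate}
For a term $t$ and $m\in\nat$, there is a reduction $t\to^*0^m:t'$ if and only if
$m\le[t](0)$.
\end{proposition}

\begin{proof}
By \eqref{eq:prod}, rewriting preserves $[t]$. Since $[0^m:t'](0)\ge m$, this
proves one direction.

For the other we show that if $u$ rewrites to a term starting with $n$ zeros,
then $t(u)$ rewrites to a term starting with $[t]_j(n)$ zeros. We use induction
on $j$ and then on $t$. The cases $t=\sigma$ and $t=0:t_1$ are immediate. Let
$t=f(t_1)$ and $n_1=[t_1]_j(n)$. If $j=0$ or $n_1<\varepsilon_f$ there is nothing
to show. Otherwise
$t(u)\to^*f(0^{n_1}:u_1)\to r_f(0^{n_1-\varepsilon_f}:u_1)$ for some $u_1$, and
the hypothesis for $j-1$ applies. Constants are treated in the same way. Now take
$u=\sigma$, $n=0$ and $j$ large.
\end{proof}

Hence a plain specification is productive if and only if $[c]=\infty$ for all
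constants $c$ and $[f](\infty)=\infty$ for all unary $f$. If the rule for a
constant is $c\to t(c)$, then
\begin{equation}\label{eq:loop}
[c]=\infty \quad\Longleftrightarrow\quad [t](n)>n \text{ for all } n\in\nat .
\end{equation}
Indeed, $[c]$ is a fixed point of $[t]$, and $[t](n)\le n$ implies $[c]_j\le n$
for all $j$.

We call $F:\nat\to\nat$ \emph{proper} if it is monotone and unbounded, and then
we put $F(\infty)=\infty$. Its \emph{generalized inverse} is the proper function
\[ F^\flat(m)=\min\{n\in\nat\mid F(n)\ge m\}. \]
For a production function this is the number of inputs needed for $m$ outputs.
We can now state the two main theorems.

\begin{theorem}\label{thm:complete}
Productivity of plain specifications is $\Pi^0_1$-complete. It is already
$\Pi^0_1$-hard for plain specifications with one constant and three nesting
rules.
\end{theorem}

\begin{theorem}\label{thm:char}
A function $F:\nat\to\nat$ is the production function of a unary symbol in some
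productive plain specification if and only if $F$ is proper and both $F$ and
$F^\flat$ are primitive recursive.
\end{theorem}

\section{Hardness}\label{sec:hard}

In this section we prove the lower bound of Theorem~\ref{thm:complete}. We start
by collecting operations on functions that can be expressed by plain rules.

Call $F$ \emph{definable} if $F=[t]$ for a term $t$ over a finite set of unary
symbols with plain rules, such that all these symbols have proper production
functions. The functions $S=[0:\sigma]$ and $P=[\tl]$ are definable. By
substitution of terms, definable functions are closed under composition, and this
needs no new rule.

\begin{lemma}\label{lem:define}
Let $F$ be proper, let $A,B$ be definable, and let $k\ge1$ and $l\in\nat$. Then
$F$ is definable if one of the following holds for all $n\ge k$:
\begin{itemize}
\item[(a)] $F(n)=F(n-k)+l$;
\item[(b)] $F(n)=A(n)$;
\item[(c)] $F(n)=BFA(n)$ and $A(n)<n$.
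\end{itemize}
Case (a) needs no nesting rule, and case (c) needs one in addition to those for
$A$ and $B$.
\end{lemma}

\begin{proof}
Let $A=[t_A]$ and $B=[t_B]$. Take fresh symbols $f,f_0,\ldots,f_k$ with the rules
\[
\begin{array}{rcll}
f(\sigma)&\to&0^{F(0)}:f_0(\sigma),\\
f_i(x:\sigma)&\to&0^{F(i+1)-F(i)}:f_{i+1}(\sigma)&\text{for } 0\le i<k,\\
f_k(\sigma)&\to&r,
\end{array}
\]
where in the three cases $r$ is, respectively,
\[ f_0(\sigma),\qquad \tl^{F(k)}(t_A(0^k:\sigma)),\qquad
\tl^{F(k)}(t_B(f(t_A(0^k:\sigma)))). \]
By \eqref{eq:prod} we have $[f](n+i)=F(i)+[f_i](n)$ for $i\le k$. So
$[f](n)=F(n)$ for $n<k$, and $[f](n)=F(k)+[r](n-k)$ for $n\ge k$. In each case,
if $n\ge k$ and $[f]$ agrees with $F$ below $n$, then $[r](n-k)=F(n)-F(k)$. By
induction $[f]=F$. It follows that every $[f_i]$ is proper as well.
\end{proof}

Let $\DD$ be the class of proper functions $F$ for which both $F$ and $F^\flat$
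are definable. For proper functions, $F(n)\ge m$ is equivalent to
$n\ge F^\flat(m)$. This gives
\[ (FG)^\flat=G^\flat F^\flat,\qquad
F^{\flat\flat}(n)=F(n-1)+1 \ \text{ for } n\ge1, \]
and $F^\flat F=\mathrm{id}$ if $F$ is strictly increasing.

\begin{lemma}\label{lem:closure}
The class $\DD$ contains $S$ and is closed under composition and under
$F\mapsto F^\flat$. A proper function $F$ is in $\DD$ if it eventually agrees
with a member of $\DD$. It is also in $\DD$ if there are $k\ge1$ and $C\in\DD$
with $F(n+k)=CF(n)$ for all $n$. In this last case
\begin{equation}\label{eq:inverse}
F^\flat(m)=k+F^\flat C^\flat(m)\quad\text{and}\quad C^\flat(m)<m
\qquad\text{for all } m>F(k-1).
\end{equation}
\end{lemma}

\begin{proof}
We have $S^\flat=P$. If two proper functions eventually agree, then so do their
inverses. So the first two sentences follow from the identities above and
Lemma~\ref{lem:define}(b).

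Assume $F(n+k)=CF(n)$ for all $n$. Then $F$ is definable by
Lemma~\ref{lem:define}(c) with $A=P^k$ and $B=C$. Let $m>F(k-1)$ and
$n=F^\flat(m)$. Then $n\ge k$, so $n=k+(CF)^\flat(m)=k+F^\flat C^\flat(m)$.
Moreover
\[ C(m-1)\ge CF(n-1)=F(n-1+k)\ge m, \]
so $C^\flat(m)<m$. This proves \eqref{eq:inverse}, and $F^\flat$ is definable by
Lemma~\ref{lem:define}(c) with $A=C^\flat$ and $B=S^k$.
\end{proof}

Taking $C=S^l$, we see that $\DD$ contains multiplication by a positive constant,
division by a positive constant rounded either way, and the function
\[ \Psi(y)=\begin{cases}y&\text{if } 3\mid y,\\ y+1&\text{otherwise.}\end{cases} \]
By Lemma~\ref{lem:define}(a), each of these is definable without nesting rules.

Next we fix a machine model. A \emph{counter machine} with $q$ counters consists
of a vector $v_0\in\nat^q$ and a map $\delta:\{0,1\}^q\to\{-1,0,1\}^q$ such that
$\delta(z)_i\ge0$ whenever $z_i=0$. Its configuration $v_j$ at time $j$ is given
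by $v_{j+1}=v_j+\delta(\sg(v_j))$, where $\sg$ replaces positive entries by $1$.
A finite control is represented by one counter per state. So Minsky machines are
a special case, if we let them idle after halting, and several of them can be run
in parallel. By the halting problem for Minsky machines \cite{M67}, the question
whether the first counter is zero at all times is $\Pi^0_1$-hard.

Let $\nu_p(y)$ be the exponent of the prime $p$ in $y$. We use the classical
lemma on lifting the exponent: if $p$ is an odd prime, $a>1$ and $p\mid a-1$,
then
\begin{equation}\label{eq:lte}
\nu_p\Bigl(\frac{a^y-1}{a-1}\Bigr)=\nu_p(y)\qquad\text{for all } y\ge1 .
\end{equation}
It gives the following monotone simulation.

\begin{lemma}\label{lem:simulate}
For every counter machine there is a strictly increasing $T\in\DD$ such that
$\nu_3(T(j))$ is the value of the first counter at time $j$, for all $j$.
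\end{lemma}

\begin{proof}
Let $p_1=3,p_2,\ldots,p_q$ be the first $q$ odd primes, let $M$ be their product,
and let $a=M^2+1$. For $y\in\nat$ define $z(y)\in\{0,1\}^q$ by $z(y)_i=1$ if and
only if $p_i\mid y$, and put
\[ \varphi(y)=\prod_{i=1}^q p_i^{\,1+\delta(z(y))_i},\qquad
G(y)=\varphi(y)\,a^y,\qquad C(y)=\lfloor G(y)/M^3\rfloor . \]
The function $\varphi$ has period $M$, and $1\le\varphi(y)\le M^2<a$. So $G$ is
strictly increasing and $G(y+M)=a^M G(y)$. By Lemma~\ref{lem:closure}, $G$ and
$C$ are in $\DD$.

Put $\rho(y)=(a^y-1)/M^2=1+a+\cdots+a^{y-1}$. Then
\[ \frac{G(y)}{M^3}=\frac{\varphi(y)\rho(y)}{M}+\frac{\varphi(y)}{M^3}. \]
The second summand is less than $1$. The first one is an integer: this is clear
for $y=0$, and for $y\ge1$ the exponent of $p_i$ in it is
$\nu_{p_i}(y)+\delta(z(y))_i\ge0$ by \eqref{eq:lte}. Therefore
\begin{equation}\label{eq:step}
C(y)=\frac{\varphi(y)\rho(y)}{M},\qquad\text{and}\qquad
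\nu_{p_i}(C(y))=\nu_{p_i}(y)+\delta(z(y))_i\ \text{ for } y\ge1 .
\end{equation}
From $\rho(y+1)>M^2\rho(y)$ and $\rho(y)\ge y$ we get
$C(y+1)>M\rho(y)\ge\max(C(y),3y)$. So $C$ is strictly increasing, and
\begin{equation}\label{eq:grow}
C(y)>C(y-1)>y\qquad\text{for } y\ge4 .
\end{equation}
Let $y_0=4\prod_i p_i^{(v_0)_i}$ and $T(j)=C^j(y_0)$. Then $T$ is strictly
increasing by \eqref{eq:grow}, and $T\in\DD$ by Lemma~\ref{lem:closure}. By
\eqref{eq:step} and induction, $\nu_{p_i}(T(j))=(v_j)_i$ for all $i$ and $j$.
\end{proof}

It remains to turn a positive first counter into a deadlock. For this we follow
the orbit $T$ backwards, and then follow a slightly perturbed orbit forwards.

\begin{proof}[Proof of Hardness in Theorem~\ref{thm:complete}]
Given a counter machine, we use the notation of the previous proof. Let
$\tilde C=CP\Psi$. For $y\ge1$ we have $\tilde C(y)=C(y-1)$ if $3\mid y$, and
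$\tilde C(y)=C(y)$ otherwise. By \eqref{eq:grow}, the function
$\tilde T(j)=\tilde C^j(y_0)$ is strictly increasing, so $H=\tilde T T^\flat$ is
proper.

If the first counter is always zero, then $\tilde T=T$, and $H(n)\ge n$ for all
$n$. Otherwise let $j$ be the first time at which it is positive. Then
$\tilde T(j)=T(j)$, and for $n=T(j+1)$ we obtain
\[ H(n)=\tilde T(j+1)=C(T(j)-1)<C(T(j))=n . \]

We now define $H$ by three applications of Lemma~\ref{lem:define}(c). Using
\eqref{eq:inverse} for $G$ and for $T$, we have
\[
\begin{array}{rcll}
G(n)&=&a^M\,G(n-M)&\text{for } n\ge M,\\[2pt]
G^\flat(n)&=&M+G^\flat(\lceil n/a^M\rceil)&\text{for } n>G(M-1),\\[2pt]
H(n)&=&\tilde C H C^\flat(n)&\text{for } n>y_0,
\end{array}
\]
and in each line the recursive argument is less than $n$. Here
$C^\flat(n)=G^\flat(M^3n)$ and $\tilde C(y)=\lfloor GP\Psi(y)/M^3\rfloor$. All
functions involved other than $G$, $G^\flat$ and $H$ are definable without
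nesting rules. So we can compute from the machine a set of rules, three of them
nesting, with a symbol $\fs{h}$ such that $[\fs{h}]=H$, and in which all
production functions are proper.

Add one constant, with the rule $\fs{c}\to0:\fs{h}(\fs{c})$. The resulting plain
specification is productive if and only if $[\fs{c}]=\infty$. By \eqref{eq:loop}
this means that $H(n)\ge n$ for all $n$, that is, that the first counter is
always zero.
\end{proof}

\section{Expressiveness}\label{sec:express}

In this section we prove the ``if'' direction of Theorem~\ref{thm:char}.
Lemma~\ref{lem:simulate} only tells what a machine does at a given time. To read
off the results of computations, we need a sequence of times that belongs to
$\DD$, leaves enough room for computing, and can be recognized by the machine
itself. We use the Ackermann hierarchy
\[ E_0(j)=2j,\qquad E_{k+1}(0)=1,\qquad E_{k+1}(j+1)=E_k(E_{k+1}(j)). \]
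By induction, $E_k(j)\ge2j$ and $E_{k+1}(j+1)\ge2E_{k+1}(j)$. Every $E_k$ is
strictly increasing and primitive recursive, and is in $\DD$ by
Lemma~\ref{lem:closure}. We recall two standard facts, see \cite{O99,M67}. Every
unary primitive recursive function is eventually bounded by some $E_k$ with
$k\ge1$. It is also computed by a Minsky machine in primitive recursive time.

A \emph{clock} is a counter machine together with a subset of $\{0,1\}^q$. It
\emph{ticks} at time $j$ if $\sg(v_j)$ is in that subset. Ticks are numbered
from $0$.

\begin{lemma}\label{lem:clock}
For every $k$ there is a clock that ticks exactly at the times
$E_k(0),E_k(1),E_k(2),\ldots$
\end{lemma}

\begin{proof}
For $k=0$ two control states suffice. Given a clock for $E_k$, called the old
clock, we build a new one for $E=E_{k+1}$. It runs the old clock, and has two more
counters that are initially zero, a \emph{recording} and a \emph{waiting} one.
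Its ticks at the times $E(0)$ and $E(1)$ are produced by the finite control.
After time $E(0)$, the recording counter is incremented at every time without a
new tick, and at every new tick the two counters exchange their roles. After time
$E(1)$, whenever the old clock ticks, the waiting counter is decremented if it is
positive, and the new clock ticks if it is zero.

Assume that the new ticks up to number $j\ge1$ occur at the right times. Just
after the last of them the recording counter is zero, and the waiting counter
holds $E(j)-E(j-1)-1$. The time $E(j)$ is that of old tick number $E(j-1)$. So the
next new tick coincides with old tick number $E(j)$, which occurs at time
$E_k(E(j))=E(j+1)$.
\end{proof}

With these clocks we can insert an arbitrary primitive recursive pattern into a
function.

\begin{lemma}\label{lem:mark}
If $\beta:\nat\to\{0,1\}$ is primitive recursive, then $n\mapsto n+\beta(n)$ is in
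$\DD$.
\end{lemma}

\begin{proof}
Take a Minsky program that increases an index counter from $j$ to $j+1$, stores
$1-\beta(j+1)$ in the first counter, and clears its working counters, in a time
bounded by a primitive recursive function of $j$. There are $k\ge1$ and $j_0$ such
that for $j\ge j_0$ this time is less than $E_k(j)$, and hence less than
$E_k(j+1)-E_k(j)$. Consider the machine that starts with index $j_0$, runs a clock
for $E_k$, and in parallel starts this program at every tick with number
$j\ge j_0$. For $j>j_0$, its first counter at time $E_k(j)$ is $1-\beta(j)$.

Take $T$ from Lemma~\ref{lem:simulate} for this machine, and let $V=TE_k$. Then
$V\in\DD$ is strictly increasing, and $\Psi V(j)=V(j)+\beta(j)$ for $j>j_0$. So
$V^\flat\Psi V(j)=j+\beta(j)$ for $j>j_0$. The function $n\mapsto n+\beta(n)$ is
proper, so Lemma~\ref{lem:closure} applies.
\end{proof}

We call the numbers $F(n+1)-F(n)$ the \emph{gaps} of $F$. The next three lemmas
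allow larger and larger gaps.

\begin{lemma}\label{lem:small}
Every primitive recursive $F$ whose gaps are all $1$ or $2$ is in $\DD$.
\end{lemma}

\begin{proof}
Since $S\in\DD$ we may assume $F(0)=0$. Let $\beta(2n)=0$ and
$\beta(2n+1)=2-(F(n+1)-F(n))$. By Lemma~\ref{lem:mark},
$C(y)=y+1+\beta(y+1)$ is in $\DD$. Hence so is the strictly increasing function
$G(r)=C^r(0)$. Iteration of $C$ leads from $2n$ to $2n+2$ in $F(n+1)-F(n)$ steps.
So $GF(n)=2n$, and $F(n)=G^\flat(2n)$.
\end{proof}

\begin{lemma}\label{lem:linear}
Every strictly increasing primitive recursive $F$ with $F(n)=O(n)$ is in $\DD$.
\end{lemma}

\begin{proof}
First let $G$ be any strictly increasing primitive recursive function whose gaps
$d_r=G(r+1)-G(r)$ satisfy $d_{r+1}/d_r\in\{\frac12,1,2\}$. We show that
$G\in\DD$. Put $e_r=\min(d_r,d_{r+1})$ and $J(r)=\sum_{i<r}e_i$, and for
$0\le i\le e_r$ define
\[ H_1(J(r)+i)=G(r)+i\,\frac{d_r}{e_r},\qquad
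H_2(J(r)+i)=G(r+1)+i\,\frac{d_{r+1}}{e_r}. \]
These definitions are consistent at the end points of the intervals. The functions
$H_1$ and $H_2$ are primitive recursive with gaps $1$ and $2$, so they are in
$\DD$ by Lemma~\ref{lem:small}. Since $G(r+1)=H_2H_1^\flat G(r)$,
Lemma~\ref{lem:closure} gives $G\in\DD$.

Now we encode $F$ in such a $G$. Choose $n_0\ge1$ with $6F(n)+1\le2^{n-1}$ for all
$n\ge n_0$. Let $G(0)=0$, and let $d_r=1$ for $r<2^{n_0-1}$. For $n\ge n_0$, let
the gaps $d_r$ with $2^{n-1}\le r<2^n$ be the $6F(n)+1$ numbers
\[ 1,\ 2,\ 4,\ \ldots,\ 8^{F(n)},\ \ldots,\ 4,\ 2,\ 1, \]
followed by ones. The displayed numbers add up to $3\cdot8^{F(n)}-2$. As $F$ is
strictly increasing, and in particular $F(n)\ge n$, for $n\ge n_0$ we get
\[ 8^{F(n)}<G(2^n)\le2^n+3\sum_{j\le n}8^{F(j)}
\le\Bigl(1+\frac{24}{7}\Bigr)8^{F(n)}<8^{F(n)+1}. \]
The function $U(m)=8^{m+1}$ is in $\DD$ by Lemma~\ref{lem:closure}, and
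$E_1(n)=2^n$. We conclude that $F(n)=U^\flat GE_1(n)$ for $n\ge n_0$, so
$F\in\DD$.
\end{proof}

Every proper function $F$ can be expressed by two strictly increasing ones:
\begin{equation}\label{eq:split}
F=L_F^\flat\,I_F,\qquad\text{where}\quad I_F(n)=n+F(n),\quad
L_F(m)=m+F^\flat(m+1).
\end{equation}
Indeed, if $m\ge F(n)$ then $F^\flat(m+1)>n$, so $L_F(m)>I_F(n)$. If $m<F(n)$ then
$F^\flat(m+1)\le n$, so $L_F(m)<I_F(n)$. We use this to climb the Ackermann
hierarchy.

\begin{lemma}\label{lem:all}
Every strictly increasing primitive recursive function is in $\DD$.
\end{lemma}

\begin{proof}
We prove this for functions $F=O(E_k)$ by induction on $k$. The case $k=0$ is
Lemma~\ref{lem:linear}. Let $F=O(E_{k+1})$. As $E_{k+1}$ at least doubles in every
step, there is a $b$ with $F(n)\le E_{k+1}(n+b)$ for all $n$. Let $Z$ be the union
of the ranges of $F$ and $E_{k+1}$, which is a primitive recursive set. Let $G$
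enumerate $Z$ in increasing order, and let $C(y)$ be the least element of $Z$
greater than $y$.

For $y\ge1$ choose $j$ with $E_{k+1}(j)\le y<E_{k+1}(j+1)$. Then
\[ y<C(y)\le E_{k+1}(j+1)=E_k(E_{k+1}(j))\le E_k(y). \]
Also $C^\flat(m+1)\le m$ for all $m$. So $C$ is proper, $C$ and $C^\flat$ are
primitive recursive by bounded search, and both $I_C$ and $L_C$ are $O(E_k)$. The
induction hypothesis and \eqref{eq:split} give $C\in\DD$. Since $G(r+1)=CG(r)$,
the function $G$ is primitive recursive and in $\DD$.

Finally $F=GH$, where $H(n)$ is the number of elements of $Z$ less than $F(n)$.
This function is strictly increasing and primitive recursive, and $H(n)\le2n+b$.
So $H\in\DD$ by Lemma~\ref{lem:linear}, and $F\in\DD$.
\end{proof}

\begin{proof}[Proof of the ``if'' direction of Theorem~\ref{thm:char}]
Let $F$ be proper, with $F$ and $F^\flat$ primitive recursive. Then $I_F$ and
$L_F$ are in $\DD$ by Lemma~\ref{lem:all}, so $F$ is definable by
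\eqref{eq:split}, say $F=[t]$. Adding the rules $f(\sigma)\to t$ and
$\fs{zeros}\to0:\fs{zeros}$ for fresh symbols gives a productive plain
specification with $[f]=F$.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

In this section we prove the remaining halves of both theorems. They follow from
one lemma about recursive equations in a single numerical argument.

A \emph{scheme} consists of a finite set of names and, for every name $f$, a
threshold $\theta_f\in\{0,1\}$ and a word $w_f$ over $S$, $P$ and the names. A
\emph{solution} assigns to every name a function $\phi_f:\conat\to\conat$ with
$\phi_f(\infty)=\infty$, such that $\phi_f(n)=0$ for $n<\theta_f$ and
$\phi_f(n)=w_f(n)$ otherwise. Here a word is read as a composition of functions.
If $\phi_f(n)$ is finite, $n\ge\theta_f$ and $w_f=u\,g\,v$ for a name $g$, we say
that $(f,n)$ \emph{calls} $(g,v(n))$. Then $v(n)$ and $\phi_g(v(n))$ are finite
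too. The solution is \emph{descending} if $n'<n$ whenever a non-empty chain of
calls leads from $(f,n)$ to $(f,n')$.

\begin{lemma}\label{lem:eval}
The functions of a descending solution are primitive recursive as maps
$\nat\to\conat$, and programs for them can be computed from the scheme.
\end{lemma}

\begin{proof}
A \emph{memory} $\mu$ on a set $X$ of names assigns to every name in $X$ a finite
list of elements of $\conat$, indexed from $0$. We define $\ev(\mu,g,n)$ as
follows. It is $\infty$ if $n=\infty$. Otherwise, if $g\in X$, it is entry $n$ of
the list for $g$, or $\infty$ if that entry is missing. If $g\notin X$, we compute
values $e_0,\ldots,e_n$ in this order and return $e_n$. To compute $e_i$, let
$\mu_i$ be the memory on $X\cup\{g\}$ that extends $\mu$ by the list
$(e_0,\ldots,e_{i-1})$, and evaluate the equation for $g$ at $i$, using
$\ev(\mu_i,h,\cdot)$ for every name $h$.

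For fixed $X$ and $g\notin X$ this is a course-of-values recursion over the
functions for $X\cup\{g\}$. So $\ev$ is primitive recursive, by downward induction
on $|X|$. Call a memory \emph{correct} if its finite entries agree with the given
solution. A finite $e_i$ is computed from finite intermediate results only. So by
the same induction, with an inner induction on $i$, if $\mu$ is correct then every
$\mu_i$ is correct, and every finite result $\ev(\mu,g,n)$ equals $\phi_g(n)$.

We claim that $\ev(\mu,g,n)$ is finite provided that $\mu$ is correct, $\phi_g(n)$
is finite, and $\mu$ has a finite entry for every pair $(h,i)$ with $h\in X$ that
is reachable from $(g,n)$ by zero or more calls. Again we use downward induction
on $|X|$. For $g\in X$ the claim is trivial. For $g\notin X$ we show by induction
on $i\le n$ that $e_i$ is finite if $(g,i)$ is reachable from $(g,n)$. Every pair
$(g,i')$ reachable from $(g,i)$ by at least one call has $i'<i$, so it has a
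finite entry in $\mu_i$. Hence the claim for $X\cup\{g\}$ applies to $\mu_i$ and
every pair called by $(g,i)$. So the successive intermediate results in the
computation of $e_i$ are finite and correct, and $e_i$ is finite.

For $X=\emptyset$ the two observations together give
$\ev(\emptyset,g,n)=\phi_g(n)$ for all $n$.
\end{proof}

We extend $F^\flat$ to all continuous $F:\conat\to\conat$, with the conventions
$\min\emptyset=\infty$ and $F^\flat(\infty)=\infty$. If $m$ is finite and
$F^\flat(m)=\infty$, then $F(\infty)<m$ by continuity. Therefore
$(FG)^\flat=G^\flat F^\flat$ remains valid. The next lemma does not assume
productivity.

\begin{lemma}\label{lem:upper}
In a plain specification, every $[f]^\flat:\nat\to\conat$ is primitive recursive,
and a program for it can be computed from the specification. If $[f]$ is proper,
then $[f]$ is primitive recursive as well.
\end{lemma}

\begin{proof}
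If $[f]^\flat(m)$ is finite, let the \emph{stage} $\st(f,m)$ be the least $j$ such
that $[f]_j(n)\ge m$ for some $n\in\nat$. It is monotone in $m$. Every occurrence
of a symbol $g\in\Sigma_s$ in $r_f$ gives a factorization $[r_f]=U[g]V$. We claim
that if $m\ge1$ and $\st(f,m)$ is defined, then so is $\st(g,U^\flat(m))$, and
\begin{equation}\label{eq:stage}
\st(g,U^\flat(m))<\st(f,m).
\end{equation}
To see this, let $j=\st(f,m)$. As $m\ge1$ we have $j\ge1$, and
$[r_f]_{j-1}(n)\ge m$ for some $n\in\nat$. Approximations are bounded by their
limits, so $U([g]_{j-1}(y))\ge m$ for some $y\in\nat$. Hence
$[g]_{j-1}(y)\ge U^\flat(m)$, which proves \eqref{eq:stage}.

By \eqref{eq:prod} we have $[f]^\flat(0)=0$, and
$[f]^\flat(m)=\varepsilon_f+[r_f]^\flat(m)$ for $m\ge1$. So the functions
$[f]^\flat$ solve a scheme with thresholds $1$. Its word $w_f$ is
$S^{\varepsilon_f}$ followed by the factors of $[r_f]$ in reverse order, with $S$
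replaced by $P$ in these factors. In this scheme $(f,m)$ calls the pairs
$(g,U^\flat(m))$. By \eqref{eq:stage}, a non-empty chain of calls from $(f,m)$ to
$(f,m')$ gives $\st(f,m')<\st(f,m)$, and hence $m'<m$. Now Lemma~\ref{lem:eval}
proves the first statement.

A continuous function that is not proper is constant on some interval
$[n_0,\infty]$ with $n_0$ finite. The same then holds for every composition of
continuous functions in which it is a factor. So if $[f]$ is proper, all factors
of $[r_f]$ are proper. The proper production functions therefore solve a scheme of
their own, given by \eqref{eq:prod}: the threshold is $\varepsilon_f$, and $w_f$
consists of the factors of $[r_f]$ followed by $P^{\varepsilon_f}$. If $(f,n)$
calls $(g,n')$ in this scheme, then $[f](n)=U([g](n'))$ for the corresponding
factorization, so $U^\flat([f](n)+1)\ge[g](n')+1$. All stages of $f$ and $g$ are
defined, and \eqref{eq:stage} yields
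\[ \st(g,[g](n')+1)<\st(f,[f](n)+1). \]
A non-empty chain of calls from $(f,n)$ to $(f,n')$ thus gives $[f](n')<[f](n)$,
and hence $n'<n$. So Lemma~\ref{lem:eval} also proves the second statement.
\end{proof}

\begin{proof}[End of the Proofs of Theorems~\ref{thm:complete} and~\ref{thm:char}]
By Proposition~\ref{prop:adequate}, a plain specification is productive if and
only if $[t]^\flat(m)$ is finite for all ground terms $t$ and all $m\in\nat$. The
function $[t]^\flat$ is a composition of $P$ and functions $[f]^\flat$. So by
Lemma~\ref{lem:upper} the condition is decidable given the specification, $t$ and
$m$. Hence productivity is in $\Pi^0_1$.

If $F:\nat\to\nat$ is the production function of a unary symbol in a productive
plain specification, then $F$ is monotone, and it is unbounded by continuity. By
Lemma~\ref{lem:upper}, $F$ and $F^\flat$ are primitive recursive.
\end{proof}

\section{Limits of Outermost Termination Tools}\label{sec:tools}

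By \cite[Theorem~4 and Proposition~14]{ZR10a}, a plain specification $R$ is
productive if and only if $R\cup\{x:\sigma\to\ovf\}$ is outermost terminating. So
by Theorem~\ref{thm:complete} the outermost terminating systems of this shape are
not recursively enumerable. No sound tool proves all of them terminating, even if
it is allowed to run forever on the others. The same holds for any other effective
method of proving productivity, such as the methods based on context-sensitive
termination \cite{ZR10b,EH11}.

Data-oblivious productivity \cite{EGH08} asks for productivity of a designated
constant against an opponent who may exchange data elements before every step.
With one data element the opponent has no choice. So the reduction of
Section~\ref{sec:hard} shows that data-oblivious productivity is $\Pi^0_1$-hard.
The decision procedure of \cite{EGH08} for specifications without nesting function
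rules therefore cannot be extended to three such rules.

Finally we show that undecidability remains when all stream functions are fixed in
advance, and only one number in the rule for a constant varies.

\begin{proposition}\label{prop:fixed}
There is a productive plain specification $R$ with unary symbols
$\fs{f},\fs{g},\tl$ such that $[\fs{f}](n),[\fs{g}](n)\in\{n,n+1\}$ for all $n$,
and such that the set of $k\in\nat$ for which
\[ R_k\;=\;R\;\cup\;\{\,\fs{c}\to\fs{f}(\tl^k(\fs{g}(0^k:\fs{c})))\,\} \]
is productive is $\Pi^0_1$-complete. Here $\fs{c}$ is a fresh constant.
\end{proposition}

\begin{proof}
Let $e$ be a primitive recursive function whose range is $\Sigma^0_1$-complete.
Put
\[ N_i=\sum_{j\le i}(e(j)+1),\qquad a_i=3\cdot4^{N_i},\qquad b_i=a_i+4^{e(i)}. \]
The sets $A=\{a_i\mid i\in\nat\}$ and $B=\{b_i\mid i\in\nat\}$ are primitive
recursive. The difference $b_j-a_i$ is negative if $j<i$, equals $4^{e(i)}$ if
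$j=i$, and lies strictly between $4^{N_j}$ and $4^{N_j+1}$ if $j>i$. So $4^m$ is
such a difference exactly if $m$ is in the range of $e$.

Let $F(n)=n$ for $n\in A$ and $F(n)=n+1$ otherwise, and define $G$ from $B$ in the
same way. These functions are proper, and they and their inverses are primitive
recursive. Applying Theorem~\ref{thm:char} twice, taking the disjoint union and
adding $\tl$, we obtain a productive plain $R$ with $[\fs{f}]=F$ and $[\fs{g}]=G$.

By \eqref{eq:loop}, $R_k$ is not productive if and only if $FP^kG(n+k)\le n$ for
some $n$. This inequality holds exactly if $n+k\in B$ and $n\in A$. So $R_{4^m}$
is productive if and only if $m$ is not in the range of $e$. Membership in
$\Pi^0_1$ follows from Theorem~\ref{thm:complete}.
\end{proof}

\section{Conclusions}

Productivity is undecidable without inspection of data, without branching symbols
and without a head function. Nesting of unary functions is enough. For plain
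specifications the degree is exactly $\Pi^0_1$: one can decide whether any given
element will be produced, but not whether all of them will. The finite-valued
production functions of productive plain specifications are exactly the proper
functions that are primitive recursive together with their generalized inverse.

Productivity of plain specifications is decidable without nesting rules
\cite{EGH08}, and undecidable with three. We leave open the cases of one and two
nesting rules.

\end{document}
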